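\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}

\title{Under-determined linear systems and $\ell_q$ thresholds,\\ one equation at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

In 2013 Stojnic gave lower bounds on the sectional, strong, and weak thresholds of $\ell_q$-minimization, $0\le q\le 1$, for Gaussian linear systems. His proof rests on Gordon's escape through a mesh theorem, and thus on the Gaussian min--max comparison inequality and concentration of measure. We give a short proof that uses none of these. Its one new ingredient is an identity which shows that each random equation removes at least one $\chi^2$ degree of freedom from any set of directions, convex or not. The identity comes from the fundamental theorem of calculus on a line. Applying it once per equation bounds the probability of failure by a product of one-dimensional integrals, and Stojnic's condition makes this product exponentially small. The same inequality contains his later, lifted sectional bound.

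\vspace*{0.25in}\noindent{\bf Index Terms: sparse recovery; $\ell_q$-minimization; Gaussian matrices; random hyperplanes}.

\section{Introduction}
\label{sec:intro}

Let $A$ be an $m\times n$ matrix, $m<n$, with independent standard normal entries. Let $\tx\in\R^n$ be $k$-sparse, meaning that at most $k$ of its entries are nonzero. The task is to identify $\tx$ among the solutions of
\begin{equation}
A\x=\y,\qquad\text{where }\y=A\tx. \label{eq:system}
\end{equation}
We work in the linear regime: $m=\alpha n$ and $k=\beta n$, with $\alpha,\beta\in(0,1)$ fixed. An event has \emph{overwhelming probability} if, for some $\delta>0$, it fails with probability at most $e^{-\delta n}$ for all large $n$.

\subsection{$\ell_1$-minimization}

The standard method picks the solution of (\ref{eq:system}) with the least $\ell_1$ norm. Cand\`es, Romberg, and Tao \cite{CRT} and Donoho \cite{DonCS} showed that this can succeed with $k$ proportional to $n$. The largest admissible $\beta$ for a given $\alpha$ depends on what is asked. For the \emph{strong} threshold, one matrix must recover all $k$-sparse vectors with overwhelming probability. For the \emph{sectional} threshold it must recover all vectors supported in a given set of size $k$, and for the \emph{weak} threshold one given vector. These thresholds were studied through polytope angles in \cite{DonPol}, and through Gordon's theorem in \cite{RV,St09}.

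\subsection{$\ell_q$-minimization}

Fix $q\in[0,1]$ and consider
\begin{equation}
\min\ N(\x)=\sum_{i=1}^n|\x_i|^q\qquad\text{subject to}\qquad A\x=\y. \label{eq:lq}
\end{equation}
Here $|z|^0$ is $1$ for $z\ne0$ and $0$ for $z=0$. We say that $\tx$ is \emph{recovered} if it is the only minimizer. Conditions for recovery appear in \cite{GN,FL}, and thresholds for random systems are treated in \cite{WXT,St13,StLift,ZMWWL}. Our subject is Stojnic's sectional bound \cite[Theorem 3]{St13}, together with its strong and weak variants \cite[Theorems 5 and 8]{St13}.

The proof in \cite{St13} has three steps: a null space condition, Gordon's escape through a mesh theorem \cite{Gor88}, and a Lagrangian estimate of a Gaussian width. The difficulty lies in the second. Gordon's theorem is obtained from a min--max comparison inequality for doubly indexed Gaussian arrays \cite{Gor85}, a passage from finite to compact index sets, and Gaussian concentration. The sharper bounds of \cite{StLift} also rely on the comparison inequality, and recent accounts still take the escape theorem from this source; see \cite[Section 13.4]{BSS} and \cite[Section 2.2]{MW}. The usual substitutes do not give the result. Small-ball arguments such as \cite{Men} lose a constant factor, and the constant is what a threshold measures. The sharp kinematic theory of \cite{ALMT} concerns convex cones, and the cones here are not convex.

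We replace the second step by a direct calculation for a single row of $A$. We keep the null space condition and Stojnic's Lagrange multipliers. Beyond calculus, the sectional and strong bounds need only two facts: convex functions are differentiable almost everywhere, and the Laplace transform determines the law of a nonnegative random variable.

Sections \ref{sec:secpre} and \ref{sec:seccomp} contain the whole proof of the sectional bound. Section \ref{sec:str} makes the small change needed for the strong bound. In Section \ref{sec:weak} we note that the weak bound, as printed in \cite{St13}, follows at once from the sectional one, and we then prove the stronger statement obtained by correcting two signs in it. Section \ref{sec:conc} has closing comments.

\section{$\ell_q$-minimization sectional threshold}
\label{sec:sec}

Throughout, $\g$ and $\av$ are standard normal vectors in $\R^n$, $h$ is a standard normal scalar, and the three are independent.

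\subsection{Sectional threshold preliminaries}
\label{sec:secpre}

Fix $K\subset\{1,\dots,n\}$ with $|K|=k$. Suppose that some $\tx$ supported in $K$ is not recovered. Then $N(\tx+\w)\le N(\tx)$ for some nonzero $\w\in\ker A$. Since $|\cdot|^q$ is subadditive,
\[
\sum_{i\notin K}|\w_i|^q\le\sum_{i\in K}\big(|\tx_i|^q-|\tx_i+\w_i|^q\big)\le\sum_{i\in K}|\w_i|^q .
\]
Hence $\ker A$ meets the following subset of the unit sphere $S^{n-1}$:
\begin{equation}
S_K=\Big\{\w\in S^{n-1}:\ \sum_{i\notin K}|\w_i|^q\le\sum_{i\in K}|\w_i|^q\Big\}. \label{eq:SK}
\end{equation}
This is the familiar null space argument \cite{GN,FL}. To bound the probability that $\ker A$ meets a nonempty set $S\subset S^{n-1}$, we use the seminorm
\[
f_S(\x)=\sup_{\w\in S}|\x^T\w| .
\]

\begin{theorem}(One equation, one degree of freedom)
\label{thm:one}
Let $S\subset S^{n-1}$ be nonempty and compact, and let $R=\min_{t\in\R}f_S(\g+t\av)$. Then $R^2+h^2$ has the same law as $f_S(\g)^2$.
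\end{theorem}

\begin{proof}
Write $f=f_S$ and $u(t)=f(\g+t\av)$, and let $\lambda>0$. The function $u$ is convex and nonnegative. Almost surely $f(\av)>0$, and then $u(t)\to\infty$ as $t\to\pm\infty$. So $e^{-\lambda u^2}$ rises from $0$ to $e^{-\lambda R^2}$ and falls back to $0$. Integrating the absolute value of its derivative gives
\begin{equation}
e^{-\lambda R^2}=\lambda\int_{\R}|u(t)u'(t)|\,e^{-\lambda u(t)^2}\,dt. \label{eq:ftc}
\end{equation}

Next we find the law of the integrand for a fixed $t$. At almost every $\x$ the convex function $f$ is differentiable, and its gradient is the vector of $S\cup(-S)$ that maximizes $\x^T\w$. Thus $\|\nabla f(\x)\|_2=1$ and $\x^T\nabla f(\x)=f(\x)$. The rotated vectors
\[
\g_t=\frac{\g+t\av}{\sqrt{1+t^2}},\qquad \av_t=\frac{\av-t\g}{\sqrt{1+t^2}}
\]
are independent and standard normal, and $\av=(t\g_t+\av_t)/\sqrt{1+t^2}$. Put $F=f(\g_t)$ and $Z=\av_t^T\nabla f(\g_t)$. Almost surely,
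\[
u(t)=\sqrt{1+t^2}\,F,\qquad u'(t)=\av^T\nabla f(\g_t)=\frac{tF+Z}{\sqrt{1+t^2}} .
\]
Because the gradient is a unit vector, $Z$ is standard normal and independent of $\g_t$. So for every $t$ the pair $(F,Z)$ has the law of $(f(\g),h)$.

Now take expectations in (\ref{eq:ftc}), use Tonelli's theorem, and substitute $y=tf(\g)$:
\[
Ee^{-\lambda R^2}
=\lambda E\int_{\R}f(\g)\,|tf(\g)+h|\,e^{-\lambda(1+t^2)f(\g)^2}dt
=Ee^{-\lambda f(\g)^2}\cdot\lambda E\int_{\R}|y+h|\,e^{-\lambda y^2}dy .
\]
The last factor is $\sqrt{\pi\lambda}$ times the mean absolute value of a centered normal variable of variance $1+\frac1{2\lambda}$. It therefore equals $\sqrt{1+2\lambda}=1/Ee^{-\lambda h^2}$. So $R^2+h^2$ and $f(\g)^2$ have the same Laplace transform.
\end{proof}

\begin{theorem}($m$ equations)
\label{thm:many}
For every nonempty $S\subset S^{n-1}$ and every $0\le s<\frac12$,
\begin{equation}
P(\ker A\cap S\ne\emptyset)\le(1-2s)^{m/2}\,Ee^{sf_S(\g)^2}. \label{eq:many}
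\end{equation}
\end{theorem}

\begin{proof}
Taking the closure of $S$ does not change $f_S$, so assume that $S$ is compact. For nonempty compact $T\subset S^{n-1}$ put $\Psi(T)=Ee^{sf_T(\g)^2}\ge1$, and put $\Psi(\emptyset)=0$. If $\w\in T\cap\av^\perp$, then $\g^T\w=(\g+t\av)^T\w$ for all $t$, so $|\g^T\w|\le R=\min_tf_T(\g+t\av)$. Since $Ee^{sh^2}=(1-2s)^{-1/2}$, Theorem \ref{thm:one} gives
\[
E\,\Psi(T\cap\av^\perp)\le Ee^{sR^2}=\sqrt{1-2s}\;\Psi(T).
\]
The resulting inequality is trivial for $T=\emptyset$. Apply it to each row of $A$ in turn, conditionally on the earlier rows. (The integrands are upper semicontinuous in $\g$ and the rows, hence measurable.) This yields
\[
P(\ker A\cap S\ne\emptyset)\le E\,\Psi(S\cap\ker A)\le(1-2s)^{m/2}\Psi(S).\qedhere
\]
\end{proof}

\noindent\textbf{Remark:} For convex cones the loss of one degree of freedom is known. The squared length of the projection of $\g$ on such a cone is a mixture of $\chi^2$ variables weighted by the conic intrinsic volumes \cite{MT}, and the kinematic formula shows that a random hyperplane shifts these weights by one; see \cite{ALMT}. That is the closest earlier result we know. We have not seen Theorem \ref{thm:one} stated for general sets. Averaging (\ref{eq:ftc}) is the device behind Rice's formula for level crossings \cite{Rice}.

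\subsection{Sectional threshold computation}
\label{sec:seccomp}

Fix $\gamma>0$ and $\nu\ge0$. As in \cite{St13}, let
\begin{equation}
\phi_\pm(y)=\sup_{z\ge0}\big(|y|z\pm\nu z^q-\gamma z^2\big). \label{eq:phi}
\end{equation}
From $z^q\le1+z$ we get $0\le\phi_-(y)\le\phi_+(y)\le\nu+(|y|+\nu)^2/(4\gamma)$. In particular $Ee^{c\phi_\pm(h)}$ is finite, and smooth in $c$, for $c<2\gamma$.

Given $\w\in S_K$, put $\vv=(\g^T\w)\w/(2\gamma)$. As a multiple of $\w$, it satisfies the inequality in (\ref{eq:SK}). Therefore
\[
\frac{(\g^T\w)^2}{4\gamma}=\g^T\vv-\gamma\|\vv\|_2^2
\le\g^T\vv-\gamma\|\vv\|_2^2+\nu\sum_{i\in K}|\vv_i|^q-\nu\sum_{i\notin K}|\vv_i|^q .
\]
Maximizing the right side over each $\vv_i$ separately gives
\begin{equation}
\frac{f_{S_K}(\g)^2}{4\gamma}\le\sum_{i\in K}\phi_+(\g_i)+\sum_{i\notin K}\phi_-(\g_i). \label{eq:sep}
\end{equation}
The summands are independent. For $0\le c<2\gamma$, Theorem \ref{thm:many} with $s=c/(4\gamma)$ thus gives $P(\ker A\cap S_K\ne\emptyset)\le e^{n\Theta(c)}$, where
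\begin{equation}
\Theta(c)=\frac\alpha2\log\Big(1-\frac c{2\gamma}\Big)+\beta\log Ee^{c\phi_+(h)}+(1-\beta)\log Ee^{c\phi_-(h)}. \label{eq:Theta}
\end{equation}
This brings us to \cite[Theorem 3]{St13}, now with an explicit failure probability for every $n$.

\begin{theorem}(Sectional threshold -- lower bound)
\label{thm:sec}
Let $q\in[0,1]$, let $A$ be an $\alpha n\times n$ matrix with independent standard normal entries, and let $K$ be a fixed set of $\beta n$ indices. Put $I_{sec}^{(1)}=E\phi_+(h)$ and $I_{sec}^{(2)}=E\phi_-(h)$. If
\begin{equation}
\inf_{\gamma,\nu\ge0}\Big(\beta I_{sec}^{(1)}+(1-\beta)I_{sec}^{(2)}+\gamma\Big)<\sqrt\alpha, \label{eq:seccond}
\end{equation}
then, with overwhelming probability, (\ref{eq:lq}) recovers every vector supported in $K$.
\end{theorem}

\begin{proof}
Choose $\gamma,\nu$ for which the expression in (\ref{eq:seccond}) is below $\sqrt\alpha$. Then $\gamma>0$, since otherwise $I_{sec}^{(1)}=\infty$. We have $\Theta(0)=0$ and, because $\gamma+\frac{\alpha}{4\gamma}\ge\sqrt\alpha$,
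\[
\Theta'(0)=\beta I_{sec}^{(1)}+(1-\beta)I_{sec}^{(2)}-\frac\alpha{4\gamma}
\le\beta I_{sec}^{(1)}+(1-\beta)I_{sec}^{(2)}+\gamma-\sqrt\alpha<0 .
\]
So $\Theta(c)<0$ for some small $c>0$ that does not depend on $n$. The probability of failure is at most $e^{n\Theta(c)}$.
\end{proof}

\subsection{Special cases}

Theorem \ref{thm:sec} uses (\ref{eq:many}) only for small $s$. Larger values give more, as two examples show. Neither is needed later.

\subsubsection{$q=0$}

Let $q=0$ and $2\beta<\alpha$. Every vector of $S_K$ is $2k$-sparse, so $f_{S_K}(\g)^2$ is at most the largest of $\binom n{2k}\le2^n$ variables with law $\chi^2_{2k}$. The right side of (\ref{eq:many}) is then at most $2^n(1-2s)^{m/2-k}$, which is exponentially small for $s$ near $\frac12$. So (\ref{eq:many}) reaches the classical range $\beta<\alpha/2$.

\subsubsection{The lifted bound}

Let $\Lambda(c)$ be the sum of the last two terms in (\ref{eq:Theta}), and let $\hat\gamma=(c-\sqrt{c^2+4\alpha})/4$. In \cite[Theorem 2]{StLift}, Stojnic uses exponential moments and Gordon's comparison inequality to prove sectional recovery whenever, for some $c>0$ and $\gamma,\nu\ge0$,
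\[
\gamma+\frac{\Lambda(c)}c+\Big[\hat\gamma-\frac c2-\frac\alpha{2c}\log\Big(1-\frac c{2\hat\gamma}\Big)\Big]<0 .
\]
This forces $c<2\gamma$, because $\phi_+(y)\ge y^2/(4\gamma)$. The bracket is the maximum over $r>c/2$ of the concave function $-r+\frac\alpha{2c}\log(1-\frac c{2r})$, attained at $r=\frac c2-\hat\gamma$. Taking $r=\gamma$ instead shows that $\Theta(c)<0$. So the lifted sectional bound also follows from (\ref{eq:Theta}).

\section{$\ell_q$-minimization strong threshold}
\label{sec:str}

\subsection{Strong threshold preliminaries}

If some $k$-sparse vector is not recovered, then $\ker A$ meets $S_{str}=\bigcup_{|K|=k}S_K$. To handle the union we use the fact that $D=\phi_+-\phi_-$ is a nondecreasing function of $|y|$. Indeed, let $0\le y\le y'$ and $z,z'\ge0$, and put $z_+=\max(z,z')$ and $z_-=\min(z,z')$. Then
\[
yz+y'z'+\nu\big(z^q-(z')^q\big)\le y'z_++yz_-+\nu\big(z_+^q-z_-^q\big).
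\]
Subtract $\gamma(z^2+(z')^2)=\gamma(z_+^2+z_-^2)$ and take suprema. The result is $\phi_+(y)+\phi_-(y')\le\phi_+(y')+\phi_-(y)$, that is, $D(y)\le D(y')$.

\subsection{Strong threshold computation}

Let $c_\nu=\sqrt2\,\mathrm{erfinv}(1-\beta)$, so that $P(|h|\ge c_\nu)=\beta$, and let $\mu=D(c_\nu)\ge0$. Since $D$ is monotone, every $K$ of size $k$ satisfies
\[
\sum_{i\in K}D(\g_i)\le k\mu+\sum_{i=1}^n\big(D(\g_i)-\mu\big)\mathbf 1_{|\g_i|\ge c_\nu}.
\]
With (\ref{eq:sep}) this gives
\begin{equation}
\frac{f_{S_{str}}(\g)^2}{4\gamma}\le\sum_{i=1}^n\psi(\g_i),\qquad
\psi(y)=\phi_-(y)+\big(D(y)-\mu\big)\mathbf 1_{|y|\ge c_\nu}+\beta\mu . \label{eq:sepstr}
\end{equation}
We can now prove \cite[Theorem 5]{St13}.

\begin{theorem}(Strong threshold -- lower bound)
\label{thm:str}
Let $q$ and $A$ be as in Theorem \ref{thm:sec}. Put $I_{str}^{(1)}=E[\phi_+(h)\mathbf 1_{|h|\ge c_\nu}]$ and $I_{str}^{(2)}=E[\phi_-(h)\mathbf 1_{|h|<c_\nu}]$. If
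\begin{equation}
\inf_{\gamma,\nu\ge0}\Big(I_{str}^{(1)}+I_{str}^{(2)}+\gamma\Big)<\sqrt\alpha, \label{eq:strcond}
\end{equation}
then, with overwhelming probability, (\ref{eq:lq}) recovers every $\beta n$-sparse vector.
\end{theorem}

\begin{proof}
Choose $\gamma,\nu$ witnessing (\ref{eq:strcond}); again $\gamma>0$. We have $0\le\psi\le\phi_++\mu$ and $E\psi(h)=I_{str}^{(1)}+I_{str}^{(2)}$. By Theorem \ref{thm:many} and (\ref{eq:sepstr}), failure has probability at most $e^{n\Theta_{str}(c)}$, where
\[
\Theta_{str}(c)=\frac\alpha2\log\Big(1-\frac c{2\gamma}\Big)+\log Ee^{c\psi(h)} .
\]
As before, $\Theta_{str}(0)=0$ and $\Theta_{str}'(0)\le E\psi(h)+\gamma-\sqrt\alpha<0$.
\end{proof}

\section{$\ell_q$-minimization weak threshold}
\label{sec:weak}

The hypothesis of \cite[Theorem 8]{St13} is (\ref{eq:seccond}) with a maximum over an amplitude $x$ placed in front, and with $I_{sec}^{(1)}$ replaced by
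\[
E\sup_{z\in\R}\big(hz+\nu|x+z|^q-\nu|x|^q-\gamma z^2\big).
\]
At $x=0$ this equals $I_{sec}^{(1)}$. So that hypothesis implies (\ref{eq:seccond}), and the theorem as printed follows from Theorem \ref{thm:sec}.

The Lagrangian from which it is derived in \cite{St13}, however, has the opposite signs on the two terms with $\nu$. Those signs give a stronger statement, which is evidently the intended one. The rest of this section proves it. Two points arise that \cite{St13} does not address, and they would arise with Gordon's theorem as well. The nonzero entries of $\tx$ need not share one amplitude, and the inequality $N(\tx+\w)\le N(\tx)$ is not homogeneous in $\w$.

\subsection{Weak threshold preliminaries}

Define
\begin{align*}
\omega(x,y)&=\sup_{z\in\R}\big(yz-\nu|x+z|^q+\nu|x|^q-\gamma z^2\big),\\
L(x,\gamma,\nu)&=\beta E\omega(x,h)+(1-\beta)E\phi_-(h)+\gamma .
\end{align*}
Then $\omega(0,y)=\phi_-(y)$, and $0\le\omega(x,y)\le\phi_+(y)$ by subadditivity. For $\gamma>0$ put $\tau=4\gamma\nu(2\gamma)^{-q}$. Completing the square gives
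\begin{equation}
4\gamma\,\omega\Big(\frac x{2\gamma},y\Big)=y^2+\tau|x|^q-M(x+y),\qquad
M(y)=\min_{z\in\R}\big((y-z)^2+\tau|z|^q\big). \label{eq:moreau}
\end{equation}
The function $M$ is continuous, since $y^2-M(y)$ is finite and convex. The next statement deals with unequal amplitudes.

\begin{theorem}(One pair of multipliers for all amplitudes)
\label{thm:minimax}
Suppose that
\begin{equation}
\sup_{x\ge0}\ \inf_{\gamma,\nu\ge0}L(x,\gamma,\nu)<\sqrt\alpha. \label{eq:weakcond}
\end{equation}
Then there are $\gamma>0$ and $\nu\ge0$ with $\sup_{x\ge0}L(x,\gamma,\nu)<\sqrt\alpha$.
\end{theorem}

\begin{proof}
\emph{Step 1: for $\gamma>0$, $L$ is quasi-concave in $x>0$.} By (\ref{eq:moreau}), it suffices to show that $J(x)=\tau x^q-EM(x+h)$ is first nondecreasing and then nonincreasing, where either phase may be absent. If $\tau=0$, then $J$ is constant. If $q=1$, then $M$ is $\tau$-Lipschitz and $J$ is nondecreasing. If $q=0$, then $M(y)=\min(y^2,\tau)$ and $J$ is nonincreasing.

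Now let $\tau>0$ and $0<q<1$. We first recall the well-known form of the minimizer in (\ref{eq:moreau}); compare \cite{ZMWWL}. Put
\[
Y(z)=z+\tfrac12\tau qz^{q-1},\qquad z_0=(\tau(1-q))^{1/(2-q)},\qquad y_0=Y(z_0).
\]
For $y\ge0$, zero is a minimizer exactly when $2y\le z+\tau z^{q-1}$ for all $z>0$, that is, when $y\le y_0$. For $y>y_0$ the minimizer $\eta(y)$ is the larger root of $Y(z)=y$. On $[z_0,\infty)$ the function $Y$ is convex and $Y'\ge1-q/2$, so $\eta$ is increasing and concave, with $\eta(y_0+)=z_0$. Hence $p=M'$ is odd and bounded, equals $2y$ on $[0,y_0)$, and drops by $2z_0$ at $y_0$. On $(y_0,\infty)$ the function $p=2(y-\eta)=\tau q\eta^{q-1}$ is convex, and
\begin{equation}
y^{1-q}p(y)=\tau q\big(1+\tfrac12\tau q\,\eta(y)^{q-2}\big)^{1-q}\quad\text{decreases to }\tau q. \label{eq:tail}
\end{equation}

Let $\varphi$ be the standard normal density and let $W(x)=x^{1-q}(p*\varphi)(x)$. Then
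\[
J'(x)=x^{q-1}\big(\tau q-W(x)\big),
\]
and $W(x)\to\tau q$ as $x\to\infty$ by (\ref{eq:tail}). With derivatives of $p$ taken as distributions, the relation $t\varphi(t)=-\varphi'(t)$ gives $x\,(p'*\varphi)=(yp'-p'')*\varphi$. Therefore
\[
x^qW'(x)=\big(((1-q)p+yp'-p'')*\varphi\big)(x).
\]
The distribution convolved with $\varphi$ is odd. On the positive half-line it is $\rho+b\,\delta_{y_0}+2z_0\delta'_{y_0}$ for a constant $b$ and a bounded function $\rho$, where
\[
\rho=2(2-q)y\ge0\ \text{ on }(0,y_0),\qquad \rho=y^q(y^{1-q}p)'-p''\le0\ \text{ on }(y_0,\infty).
\]
Write $\kappa(x,y)=\varphi(x-y)-\varphi(x+y)=2\varphi(x)e^{-y^2/2}\sinh(xy)$. Then
\[
\frac{x^qW'(x)}{\kappa(x,y_0)}
=\int_0^\infty\rho(y)\,e^{(y_0^2-y^2)/2}\,\frac{\sinh(xy)}{\sinh(xy_0)}\,dy+b-2z_0\big(x\coth(xy_0)-y_0\big).
\]
Since $t\coth t$ increases for $t>0$, the ratio of hyperbolic sines decreases in $x$ when $y<y_0$ and increases when $y>y_0$. So the whole right side decreases in $x$. (This is an instance of the variation diminishing argument \cite{Karlin}.) It follows that $W$ first increases and then decreases, where again either phase may be absent. While it decreases it stays above its limit $\tau q$. Thus $\{x>0:W(x)<\tau q\}$ is an initial interval, which proves the claim about $J$.

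\emph{Step 2: exchanging supremum and infimum.} We use Sion's theorem \cite{Sion}: if $X$ is a compact interval, $V$ is a convex subset of $\R^2$, and a real function on $X\times V$ is continuous and quasi-concave in the first variable and lower semicontinuous and convex in the second, then $\max_X\inf_V=\inf_V\max_X$.

Both $\omega$ and $\phi_-$ are nonnegative suprema of affine functions of $(\gamma,\nu)$. So $L$ is convex in $(\gamma,\nu)\in[0,\infty)^2$, and lower semicontinuous by Fatou's lemma. It is infinite for $\gamma=0$. For $\gamma>0$ it is finite and continuous in $x>0$. Take $\theta$ strictly between the two sides of (\ref{eq:weakcond}), and for $j=1,2,\dots$ let
\[
Q_j=\{(\gamma,\nu)\in[0,\infty)^2:\ L(x,\gamma,\nu)\le\theta\ \text{ for all }x\in[1/j,j]\}.
\]
These sets are closed and nested. They are nonempty by Sion's theorem with $V=(0,\infty)\times[0,\infty)$. They are bounded, because taking $z=-1$ in $\omega(1,h)$ gives $L(1,\gamma,\nu)\ge(1-\beta)\gamma+\beta\nu$. So they have a common point. At that point $\gamma>0$ and $L\le\theta$ for all $x>0$. The bound extends to $x=0$ by Fatou's lemma, since (\ref{eq:moreau}) shows that $\omega$ is lower semicontinuous in $x$.
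\end{proof}

\subsection{Weak threshold computation}

Assume (\ref{eq:weakcond}) and fix the pair $\gamma,\nu$ given by Theorem \ref{thm:minimax}. Let $\tx\ne0$ be $k$-sparse; the zero vector is always recovered. By changing signs of columns of $A$ we may assume that all $\tx_i\ge0$. If $\tx$ is not recovered, then $\ker A$ meets
\[
S_{weak}=\{\w/\|\w\|_2:\ \w\ne0,\ N(\tx+\w)\le N(\tx)\}.
\]
Take such a $\w$ with $\g^T\w>0$, and put $r=\g^T\w/(2\gamma\|\w\|_2^2)$ and $\vv=r\w$. Then $N(r\tx+\vv)\le N(r\tx)$, so
\[
\frac{(\g^T\w)^2}{4\gamma\|\w\|_2^2}\le\g^T\vv-\gamma\|\vv\|_2^2+\nu N(r\tx)-\nu N(r\tx+\vv)\le\sum_{i=1}^n\omega(r\tx_i,\g_i).
\]
If $\g^T\w<0$, the same holds with $-\g$ in place of $\g$. Hence
\begin{equation}
\frac{f_{S_{weak}}(\g)^2}{4\gamma}\le\max_{\sigma=\pm1}\ \sup_{r>0}\ \sum_{i=1}^n\omega(r\tx_i,\sigma\g_i). \label{eq:sepweak}
\end{equation}

It remains to remove the supremum over $r$. For fixed $y$, (\ref{eq:moreau}) shows that $\omega(\cdot,y)$ is continuous on $(0,\infty)$ and has a finite limit at $0+$. It also has a finite limit at infinity. Indeed, its defining supremum may be restricted to the bounded set $\{z:|yz|+\nu|z|^q\ge\gamma z^2\}$, on which $|x+z|^q-x^q$ converges uniformly as $x\to\infty$. So $\omega(\cdot,y)$ is uniformly continuous on $(0,\infty)$ as a function of $x/(1+x)$.

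Cut $(0,\infty)$ into $B$ intervals of equal length in that coordinate. Call these intervals and the set $\{0\}$ \emph{cells}, and for a cell $C$ put $\omega_C(y)=\sup_{x\in C}\omega(x,y)$. The largest oscillation of $\omega(\cdot,h)$ on a cell is at most $\phi_+(h)$ and tends to $0$ as $B\to\infty$. By dominated convergence we can fix $B$, independent of $n$ and $\tx$, so that
\begin{equation}
\beta E\omega_C(h)+(1-\beta)E\phi_-(h)+\gamma<\sqrt\alpha\qquad\text{for every cell }C. \label{eq:cells}
\end{equation}

As $r$ grows, each nonzero $r\tx_i$ passes through the intervals in order. So the list of cells containing $r\tx_1,\dots,r\tx_n$ takes at most $kB+1$ values. For each list and each $\sigma$, the sum in (\ref{eq:sepweak}) is bounded by a sum of independent terms: $k$ of the form $\omega_C(\sigma\g_i)$ and $n-k$ equal to $\phi_-(\g_i)$. Theorem \ref{thm:many} now gives
\begin{equation}
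P(\ker A\cap S_{weak}\ne\emptyset)\le2(kB+1)\max_Ce^{n\Theta_C(c)}, \label{eq:weakbound}
\end{equation}
where $\Theta_C$ is (\ref{eq:Theta}) with $\omega_C$ in place of $\phi_+$.

\begin{theorem}(Weak threshold -- lower bound, corrected signs)
\label{thm:weak}
Let $q$ and $A$ be as in Theorem \ref{thm:sec}, and assume (\ref{eq:weakcond}). Then each fixed $\beta n$-sparse vector $\tx$ is recovered by (\ref{eq:lq}) with overwhelming probability, at a rate that does not depend on $\tx$.
\end{theorem}

\begin{proof}
As in the proof of Theorem \ref{thm:sec}, $\Theta_C(0)=0$, and (\ref{eq:cells}) gives $\Theta_C'(0)<0$. There are finitely many cells, so one small $c>0$ makes every $\Theta_C(c)$ negative. Now apply (\ref{eq:weakbound}).
\end{proof}

\section{Conclusion}
\label{sec:conc}

The threshold bounds of \cite{St13} do not require a comparison of Gaussian processes. It is enough to follow the quantity $Ee^{sf_S(\g)^2}$ as the equations are imposed one by one. On average each equation multiplies it by at most $\sqrt{1-2s}$, and for the sectional and strong problems its initial value is bounded by a product over coordinates. Stojnic's conditions ensure that the first effect outweighs the second for small $s$.

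Theorems \ref{thm:one} and \ref{thm:many} assume nothing about the shape of $S$, so they apply to other penalties as well. They concern only whether $\ker A$ meets $S$. Gordon's inequality also bounds $\min_{\w\in S}\|A\w\|_2$ from below, which matters for noisy systems; we have not treated that question.

\begin{thebibliography}{99}

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3, 2014. arXiv:1303.6672.

\bibitem{BSS} A. S. Bandeira, A. Singer, and T. Strohmer. \emph{Mathematics of Data Science}. arXiv:2607.11938, 2026.

\bibitem{CRT} E. Cand\`es, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59, 2006.

\bibitem{DonCS} D. Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

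\bibitem{DonPol} D. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. \emph{Discrete Comput. Geom.}, 35, 2006.

\bibitem{FL} S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. \emph{Appl. Comput. Harmon. Anal.}, 26, 2009.

\bibitem{Gor85} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.

\bibitem{Gor88} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.

\bibitem{GN} R. Gribonval and M. Nielsen. Sparse representations in unions of bases. \emph{IEEE Trans. Inform. Theory}, 49, 2003.

\bibitem{Karlin} S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem{MT} M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.}, 51, 2014. arXiv:1308.5265.

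\bibitem{Men} S. Mendelson. A remark on the diameter of random sections of convex bodies. arXiv:1312.3608, 2013.

\bibitem{MW} T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.

\bibitem{Rice} S. O. Rice. Mathematical analysis of random noise. \emph{Bell System Tech. J.}, 23--24, 1944--1945.

\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.

\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.

\bibitem{St09} M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666, 2009.

\bibitem{St13} M. Stojnic. Under-determined linear systems and $\ell_q$-optimization thresholds. arXiv:1306.3774, 2013.

\bibitem{StLift} M. Stojnic. Lifting $\ell_q$-optimization thresholds. arXiv:1306.3976, 2013.

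\bibitem{WXT} M. Wang, W. Xu, and A. Tang. On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$). arXiv:1011.5936, 2010.

\bibitem{ZMWWL} L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long. Does $\ell_p$-minimization outperform $\ell_1$-minimization? arXiv:1501.03704, 2015.

\end{thebibliography}

\end{document}
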